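# Convergence of fractional-order adaptation laws without persistent excitation: an exact criterion for adaptive sliding mode control

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines when adaptive sliding mode control with fractional-order adaptation laws converges. The plant is a single-input nonlinear chain of Caputo order $\beta\in(0,1]$, with unknown parameters and a disturbance of unknown bound. The parameter estimates and the switching gain are adapted at an order $\alpha\le\beta$, $\alpha<1$. The uncertainty is locally Lipschitz in the state, and bounded and uniformly continuous along the reference. We also assume that the feedback contains a term of infinite slope at zero, or that the peaks of the uncertainty are brief. Then the tracking error vanishes and the estimates converge, for all initial data, if and only if the near-peak times of the uncertainty satisfy a capacity condition. The condition holds for asymptotically almost periodic signals and, almost surely, for stationary ergodic ones, with no persistent excitation. The limit is the projection of the initial estimate onto an explicit convex set, whatever the transient. For first-order plants whose regressor has a suitable quadratic expansion, we prove an analogous convergence result for the gradient law without switching, under an explicit gain condition.

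## 1. Introduction

Fractional-order (FO) adaptation laws replace the integrator of an adaptive controller by a fractional one. Vinagre et al. used such laws in model reference control [1]. Duarte-Mermoud et al. developed quadratic Lyapunov functions for FO systems [2], and Tuan and Trinh treated convex ones [3]. Aguila-Camacho and Duarte-Mermoud proved boundedness and convergence in mean for several adaptive error equations [4]. Gallegos and Duarte-Mermoud obtained convergence under excitation conditions [5], and mixed orders were studied in [6]. Yaghooti et al. combined FO laws for the parameters and the switching gain with a sliding surface, in order to stabilize periodic orbits of uncertain chaotic systems [7]. Their scheme is the starting point of this article.

Two questions are left open by this work. The first is whether the error itself tends to zero without excitation. The Lyapunov argument bounds only a fractional integral of the error. The step from that bound to convergence is made in [7] with a fractional Barbalat lemma, which fails for sparse pulse trains (see [6, 8] for related difficulties, and Section 5.2). Lahrouz et al. also noted gaps in the usual invariance arguments [9]. The FO Lyapunov theorem, recently proved by Shi and Zhou [10], needs a negative definite derivative, which adaptive loops do not have. The second question is whether the estimates converge, and to what. A fractional integrator forgets, so even the switching gain need not be monotone.

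Theorem 1 answers both questions for the plant class, sliding surface and adaptation laws of [7], applied to a prescribed reference and under Assumptions 1 and 2 below. It gives a necessary and sufficient condition for joint convergence of the error and the estimates, and it identifies the limit. Integer-order plants are included. When only the switching gain is adapted and it starts low, it converges exactly to the asymptotic amplitude of the disturbance. The integer-order law, in contrast, is known to overestimate [11]. Theorem 2 treats the gradient law without switching for a class of first-order plants. The delayed-state reference of [7] is not treated.

The criterion is in the spirit of Wiener's test in potential theory [12]. Selection of a nearest point is familiar for monotone operators and the associated Volterra equations [13, 14]. The loops considered here need not be monotone.

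Section 2 collects the tools, and Section 3 formulates the problem. Section 4 contains the theorems and their proofs. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

**Definition 1.** For $0<\nu\le1$, let $\omega_\nu(t)=t^{\nu-1}/\Gamma(\nu)$ for $t>0$ and $\omega_\nu(t)=0$ otherwise. Set
$$I_s^\nu\phi(t)=\int_s^t\omega_\nu(t-\tau)\phi(\tau)\,d\tau,\qquad I^\nu=I_0^\nu .$$
A locally bounded measurable function $D^\nu\phi$ is the Caputo derivative of $\phi$ if $\phi=\phi(0)+I^\nu D^\nu\phi$. Such a $\phi$ is extended to negative times by the value $\phi(0)$.

*Notation.* For $\nu<1$ put $\lambda_\nu=\omega_{1-\nu}$ and $j_\nu=-\lambda_\nu'$, so that $I^\nu\lambda_\nu=1$. Put $\lambda_1=j_1=0$. We say that $\phi\to0$ *in mean* if $\int_0^T|\phi|=o(T)$. The letter $C$ denotes constants that may change from line to line.

We use two elementary facts. First, for $0\le s\le t$,
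$$|\phi(t)-\phi(s)|\le\int_0^t|\omega_\nu(t-\tau)-\omega_\nu(s-\tau)|\,|D^\nu\phi(\tau)|\,d\tau, \tag{1}$$
and the kernel has integral at most $3(t-s)^\nu$ over $(-\infty,t)$. Second, for $\nu<1$ and bounded $\phi$ and $\chi$,
$$\sup I^\nu|\phi|<\infty\ \text{ and }\ \chi\to0\quad\Longrightarrow\quad I^\nu(\chi\phi)\to0. \tag{2}$$
This holds because any fixed initial interval contributes $O(t^{\nu-1})$.

**Lemma 1** (cf. [3, 15, 16]). *If $\nu<1$ and $D^\nu\phi$ is continuous, then for $t>0$*
$$D^\nu\phi(t)=\int_{-\infty}^t\big(\phi(t)-\phi(\tau)\big)j_\nu(t-\tau)\,d\tau, \tag{3}$$
*as an improper integral. For $\nu\le1$, let $X$ have a Caputo derivative. Let $\Phi$ be convex, with locally Lipschitz gradient, on an open convex set containing the range of $X$. Then, almost everywhere,*
$$D^\nu\Phi(X)\le\langle\nabla\Phi(X),D^\nu X\rangle,\qquad D^\nu\tfrac12|X|^2+\tfrac12\lambda_\nu|X-X(0)|^2\le\langle X,D^\nu X\rangle. \tag{4}$$

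*Proof.* Formula (3) is [15, Theorem 5.2]. For continuous $D^\nu X$ it gives, as in [3],
$$D^\nu\Phi(X)=\langle\nabla\Phi(X),D^\nu X\rangle-\int_{-\infty}^tB(\tau,t)\,j_\nu(t-\tau)\,d\tau,$$
where $B(\tau,t)=\Phi(X(\tau))-\Phi(X(t))-\langle\nabla\Phi(X(t)),X(\tau)-X(t)\rangle\ge0$. By (1), $B=O((t-\tau)^{2\nu})$. Bounded almost everywhere approximation of $D^\nu X$ and dominated convergence therefore extend the identity to the general case. Dropping the integral, or keeping only its part over $\tau<0$, gives (4). For $\nu=1$, (4) is the chain rule. ∎

**Lemma 2.** *For $0\le s<t$ let $H_s^\nu\phi(t)=\phi(t)-I_s^\nu D^\nu\phi(t)$. Then $H^1_s\phi(t)=\phi(s)$, and for $\nu<1$*
$$H_s^\nu\phi(t)=\int_{-\infty}^sP(\tau)\phi(\tau)\,d\tau,\qquad P(\tau)=\frac{\sin\pi\nu}{\pi\,(t-\tau)}\Big(\frac{t-s}{s-\tau}\Big)^{\nu}.$$
*The kernel $P$ is an increasing probability density. Its mass on $(-\infty,s-R)$ is at most $((t-s)/R)^\nu$.*

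*Proof.* The formula follows from Fubini's theorem and the beta integral
$$\int_{\tau_0}^sP(\tau)\,\omega_\nu(\tau-\tau_0)\,d\tau=\omega_\nu(t-\tau_0),\qquad\tau_0<s.$$
The total mass is also a beta integral, and the tail bound follows from $t-\tau\ge s-\tau$. ∎

The density $P$ is the classical overshoot law of a stable subordinator [17]. The next lemma is a form of the rising sun argument.

**Lemma 3.** *Let $\phi\ge0$ be continuous and tend to zero in mean. For large $T$ there are $\varepsilon=\varepsilon(T)>0$ and $s=s(T)\le T$, with $\varepsilon\to0$ and $T-s=o(T)$, such that $\phi(s)\le\varepsilon$ and*
$$\int_0^s\phi\,P\le\varepsilon\int_0^sP$$
*for every nonnegative nondecreasing weight $P$.*

*Proof.* Take $\varepsilon=(T^{-1}\int_0^T\phi)^{1/2}+T^{-1}$, and let $s$ minimize $\int_0^s(\phi-\varepsilon)$ on $[0,T]$. Comparison with the value at $T$ gives $T-s\le\varepsilon^{-1}\int_0^T\phi=o(T)$. Also $\int_\tau^s(\phi-\varepsilon)\le0$ for all $\tau\in[0,s]$. Finally, $P$ is a superposition of indicators of intervals $(\tau,s)$. ∎

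From now on $\alpha\in(0,1)$ is fixed.

**Definition 2.** The capacity of a compact set $E\subset\mathbb R$ is
$$\operatorname{Cap}E=\inf\Big\{\int_{\mathbb R}\phi:\ \phi\ge0,\ \ \omega_\alpha*\phi\ge1\text{ on }E\Big\}.$$
A closed set $E\subset[0,\infty)$ is *$\alpha$-thick* if there is $c>0$ such that, for each $h\in(0,\frac12)$,
$$\operatorname{Cap}\big(E\cap[t-ht,t]\big)\ge c\,(ht)^{1-\alpha}\quad\text{for all large }t.$$

An interval of length $R$ has capacity proportional to $R^{1-\alpha}$. A thick set therefore carries a fixed fraction of the capacity of each late window. It may still have density zero.

**Lemma 4.** *Let $\phi\ge0$ be bounded and vanish outside the compact set $E$. If $\omega_\alpha*\phi\le B$ on $E$, then $\operatorname{Cap}E\ge\frac1{4B}\int\phi$.*

*Proof.* Write $\phi^*(s)=\int\omega_\alpha(t-s)\phi(t)\,dt$. This function is continuous, and $\int\phi\,\phi^*\le B\int\phi$. Hence the compact set $E'=\{s\in E:\phi^*(s)\le2B\}$ carries at least half the mass of $\phi$.

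Let $\chi=\phi\,1_{E'}$. Then $\chi^*\le2B$ everywhere. Indeed, moving $s$ forward to the next point of $E'$ does not decrease $\chi^*(s)$, and $\chi^*(s)=0$ if there is no such point. For any $\phi_1$ admissible in Definition 2,
$$\tfrac12\int\phi\le\int\chi\,(\omega_\alpha*\phi_1)=\int\chi^*\phi_1\le2B\int\phi_1.\qquad∎$$

## 3. Problem Statement

Let $\alpha\le\beta\le1$ and consider the plant
$$D^\beta x_i=x_{i+1}\ \ (i<n),\qquad D^\beta x_n=f(t,x)+F^\top(t,x)\theta+d(t,x)+g(t,x)u. \tag{5}$$
The continuous functions $f$, $F$ and $g\ne0$ are known. The vector $\theta\in\mathbb R^m$ and the continuous disturbance $d$ are unknown.

The reference $r(t)\in\mathbb R^n$ is bounded, satisfies $D^\beta r_i=r_{i+1}$ for $i<n$, and has a known derivative $D^\beta r_n$. The tracking error is $e=x-r$.

**Assumption 1.** $F$ and $d$ are Lipschitz in $x$ on bounded sets, uniformly in $t$, and $d$ is bounded. The signal $w(t)=\big(F(t,r(t)),d(t,r(t))\big)$ is bounded and uniformly continuous.

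Choose $\eta_1,\dots,\eta_n$ so that the roots of $s^n+\sum_i\eta_is^{i-1}$ are nonzero and satisfy $|\arg s|>\beta\pi/2$. With gains $\gamma_0,\dots,\gamma_m>0$, the controller is
$$S=e_n+\sum_i\eta_iI^\beta e_i,\qquad u=\frac1g\Big(D^\beta r_n-\sum_i\eta_ie_i-f-F^\top\hat\theta-\hat k\sigma-\psi(S)\Big), \tag{6}$$
$$D^\alpha\hat\theta_i=\gamma_iF_i(t,x)S,\qquad D^\alpha\hat k=\gamma_0|S|,\qquad\hat k(0)>0. \tag{7}$$
Here $\sigma(t)$ is measurable, with $|\sigma|\le1$ and $\sigma S=|S|$, which is the usual meaning of $\operatorname{sgn}S$. A constant switching gain can be included in $\hat k(0)$. The function $\psi$ is continuous with $S\psi(S)\ge0$, and it may be zero.

For a frozen estimate $p\in\mathbb R^m$, define the residual uncertainty and its asymptotic amplitude:
$$\rho_p(t,x)=F^\top(t,x)(\theta-p)+d(t,x),\qquad\rho_p(t)=\rho_p(t,r(t)),\qquad L(p)=\limsup_{t\to\infty}|\rho_p(t)|.$$
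The function $L$ is convex and Lipschitz. Since $\rho_p(t)$ is Lipschitz in $p$ uniformly in $t$, we have $|\rho_p(t)|\le L(p)+o(1)$ uniformly for bounded $p$.

The set of adequate estimates and the sets of near-peak times are
$$K=\{(p,k):k\ge L(p)\},\qquad E(p,\varepsilon)=\{t\ge0:|\rho_p(t)|\ge L(p)-\varepsilon\}.$$
We write $\vartheta=(\hat\theta,\hat k)$. Distances and projections refer to the norm
$$\|(p,k)\|^2=\sum_{i=1}^mp_i^2/\gamma_i+k^2/\gamma_0.$$

**Assumption 2.** At least one of the following holds.

- **(A1)** $\psi(S)/S\to\infty$ as $S\to0$.
- **(A2)** For every $p$ with $L(p)>0$, $\ \lim_{\varepsilon\to0}\limsup_{t\to\infty}|E(p,\varepsilon)\cap[t-1,t]|=0$.

Condition (A1) is a design choice available for every plant, for instance $\psi(S)=|S|^{1/2}\operatorname{sgn}S$. Condition (A2) says that peaks are brief, and it permits the pure relay $\psi=0$ of [7]. It holds if $w$ is asymptotic to a real-analytic periodic function and no $\rho_p$ tends to a nonzero constant.

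The objective is to decide when $e\to0$ and $\vartheta$ converges, and to find the limit.

## 4. Stability Analysis and Convergence of the Estimates

### 4.1. Adaptive Sliding Mode Control

**Theorem 1.** *Let $0<\alpha\le\beta\le1$ with $\alpha<1$, and let Assumptions 1 and 2 hold. Solutions of (5)–(7) exist and extend to $[0,\infty)$, and $e$, $S$, $\vartheta$ are bounded. The following statements are equivalent.*

*(a) For all initial data and every solution, $e(t)\to0$ and $\vartheta(t)$ converges.*

*(b) $E(p,\varepsilon)$ is $\alpha$-thick for all $p\in\mathbb R^m$ and $\varepsilon>0$.*

*When they hold, $S(t)\to0$, and the limit $(\theta_\infty,k_\infty)$ of $\vartheta(t)$ is the projection of $\vartheta(0)$ onto $K$. Moreover,*
$$\lim_{t\to\infty}t^{\alpha-1}\int_0^t|S|=\frac{k_\infty-\hat k(0)}{\gamma_0\,\Gamma(2-\alpha)}. \tag{8}$$

**Remark 1.** The limit does not depend on $x(0)$. If there are no unknown parameters, it is
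$$k_\infty=\max\Big\{\hat k(0),\ \limsup_{t\to\infty}|d(t,r(t))|\Big\}.$$
Assumption 2 is used only in Step 4 below, so (b) is necessary without it.

*Proof.* The closed loop satisfies
$$D^\beta S=\rho_{\hat\theta}(t,x)-\hat k\sigma-\psi(S). \tag{9}$$
Together with (7), this gives for every point $\bar\vartheta=(p,k)$
$$S\,D^\beta S+\langle\vartheta-\bar\vartheta,D^\alpha\vartheta\rangle\le\big(|\rho_p(t,x)|-k\big)|S|. \tag{10}$$

Let $A$ be the companion matrix of $s^n+\sum_i\eta_is^{i-1}$, and let $b$ be the last unit vector. Then $\xi=e-bS$ solves $D^\beta\xi=A\xi+AbS$. Under the root condition, the free response of this linear system tends to zero and its impulse response is integrable [18, 19]. Hence, for some nonnegative $G\in L^1(0,\infty)$,
$$|e(t)|\le|S(t)|+\int_0^tG(t-\tau)|S(\tau)|\,d\tau+o(1). \tag{11}$$

Put $v=S^2/2$. Define $Q=v$ if $\beta=\alpha$, and $Q=I^\alpha D^\beta v=D^{\beta-\alpha}v$ if $\beta>\alpha$. In both cases $Q$ is continuous and $D^\alpha Q=D^\beta v$.

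**Step 1: boundedness.** The equations are continuous in the state and affine in $\sigma$. Delayed approximations, Arzelà–Ascoli and weak-* compactness of $\sigma$ give local solutions in the standard way. A solution extends as long as it stays bounded.

Take $\bar\vartheta=(\theta,1+\sup|d|)$ in (10), use (4), and apply $I^\alpha$. This gives
$$Q+\tfrac12\|\vartheta-\bar\vartheta\|^2+I^\alpha|S|\le C. \tag{12}$$
For $\beta=\alpha$, (12) and (11) bound all signals.

Let $\nu=\beta-\alpha>0$, and consider a time $t>0$ at which $|S|$ equals its running maximum $M\ge2$. In formula (3) for $Q=D^\nu v$ we then have $v(t)-v(\tau)\ge M-|S(\tau)|\ge0$. If $t\ge1$, then
$$Q(t)+I^\alpha|S|(t)\ge\int_{t-1}^t\big[(M-|S|)\,j_\nu(1)+|S|\,\omega_\alpha(1)\big]\ge M\min\{j_\nu(1),\omega_\alpha(1)\}.$$
If $t<1$, then $Q(t)\ge\lambda_\nu(1)(v(t)-v(0))$. So (12) bounds $S$, and hence also $e$ and $F(t,x)$.

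Let $N(t)=1+\max_{[0,t]}\|\vartheta\|$. By (1) and (9), $|v(t)-v(\tau)|\le CN(t)\min\{1,(t-\tau)^\beta\}$. Since $\beta>\nu$, formula (3) gives $|Q|\le CN$. Now (12) yields $N^2\le CN$, so $N$ is bounded.

Thus in all cases $S$ and $\vartheta$ are bounded and uniformly continuous, and $Q$ and $I^\alpha|S|$ are bounded. In particular,
$$\int_{t-R}^t|S|\le CR^{1-\alpha}\qquad(0<R\le t). \tag{13}$$

**Step 2: calm times.** Call a sequence $s_l\to\infty$ *calm* if $S(s_l+\cdot)\to0$ uniformly on compact subsets of $(-\infty,0]$. By (11), the same convergence then holds for $e$. Also $Q(s_l)\to0$; when $\beta>\alpha$ this follows from dominated convergence in (3). We claim that
$$\limsup_{l\to\infty}\big(|\rho_{\hat\theta(s_l)}(s_l)|-\hat k(s_l)\big)\le0. \tag{14}$$

Suppose the bracket exceeds $2\varepsilon$ along a subsequence. By (9) and uniform continuity, there is $h>0$ such that, for large $l$, $D^\beta S$ has constant sign and modulus at least $\varepsilon$ on $[s_l-h,s_l]$. Then
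$$|S(s_l)-H^\beta_{s_l-h}S(s_l)|\ge\varepsilon h^\beta.$$
The left side tends to zero by Lemma 2. This contradiction proves (14).

**Step 3: under (b), the function $\Delta=v+|Q|+\operatorname{dist}(\vartheta,K)^2$ tends to zero in mean.** Call $t$ *$M$-quiet* if
$$\int_{t-R}^t|S|\le MR\,t^{-\alpha}\quad\text{for all }R\in(0,t].$$
By (13) and the Hardy–Littlewood maximal inequality, the other times in $[0,T]$ have measure at most $CT/M$. Since $\Delta$ is bounded, it suffices to fix $M$ and prove that $\Delta(t_l)\to0$ along $M$-quiet times $t_l\to\infty$.

Such a sequence is calm, so $v(t_l)\to0$ and $Q(t_l)\to0$. Pass to a subsequence with $\vartheta(t_l)\to(p,k)$. We must show that $k\ge L(p)$.

Fix $\varepsilon>0$, let $c$ be the thickness constant of $E(p,\varepsilon)$, and fix $h\in(0,\frac12)$. For large $t=t_l$ there is $s\in E(p,\varepsilon)\cap[t-ht,t]$ with
$$I^\alpha_{t-2ht}|S|(s)\le4Mh^\alpha/c. \tag{15}$$
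Otherwise the function $\frac{c}{4Mh^\alpha}|S|\,1_{[t-2ht,t]}$ would be admissible in Definition 2. Its mass is at most $\frac c2(ht)^{1-\alpha}$, which contradicts thickness.

Split the integral form of (7) at $t-2ht$. This gives
$$\|\vartheta(s)-\vartheta(t)\|\le C\,I^\alpha_{t-2ht}|S|(s)+C\,I^\alpha_{t-2ht}|S|(t)+Cht\int_0^{t-2ht}(t-\tau)^{\alpha-2}|S(\tau)|\,d\tau .$$
The first term is bounded by (15). The other two are at most $CMh^\alpha$, by quietness and integration by parts.

Now let $h=h_l\to0$ sufficiently slowly. We obtain times $s_l\in E(p,\varepsilon)$ with $\vartheta(s_l)\to(p,k)$. They form a calm sequence by (15) and uniform continuity. So (14) gives $k\ge L(p)-\varepsilon$, and $\varepsilon$ is arbitrary.

**Step 4: under (b), $S\to0$.** Suppose not, and fix a small $\delta\in(0,\limsup|S|)$. Constants in this step do not depend on $\delta$.

Choose $T_l\to\infty$ with $|S(T_l)|>\delta$, and let $t_l=s(T_l)$ be given by Lemma 3 for $\Delta$. The sequence $t_l$ is calm. Let $s_l\in(t_l,T_l]$ be the first time after $t_l$ at which $|S|=\delta$. There are $R_l\to\infty$ such that $|S|\le\delta$ on $[t_l-R_l,s_l]$.

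Put $J_l=[s_l-1,s_l]$. For large $l$,
$$|e|\le C\delta\ \text{ on }[t_l-1,s_l],\qquad\operatorname*{osc}_{J_l}\vartheta\le C\delta,\qquad\Big|\int_{J_l}Q\Big|\le C\delta^2. \tag{16}$$
The first two bounds follow from (11) and (1). The third is immediate if $\beta=\alpha$. Otherwise it follows from (3), because
$$\Big|\int_{J_l}\big(v(t)-v(t-\tau)\big)\,dt\Big|\le\delta^2\min\{\tau,1\}\qquad(0<\tau\le R_l-1).$$

Let $W=\frac12\operatorname{dist}\big(\vartheta,K+(0,\zeta)\big)^2$ with $\zeta=C_1\delta$. This is a convex function of $\vartheta$ with Lipschitz gradient $\vartheta-\bar\vartheta$, where $\bar\vartheta=(p,k)$ is the projection onto the shifted set. The point $\bar\vartheta$ stays bounded and satisfies $k\ge L(p)+\zeta$.

On $[t_l,s_l]$ we have $|\rho_p(t,x)|\le L(p)+C\delta$. So for a suitable $C_1$, (10) and (4) give $D^\alpha(Q+W)\le0$ there. At all times, $Q+W\le\Delta+\zeta^2/\gamma_0$. Since $s_l-t_l=o(t_l)$, Lemmas 2 and 3 give
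$$Q+W\le H^\alpha_{t_l}(Q+W)\le\zeta^2/\gamma_0+o(1)\quad\text{on }(t_l,s_l].$$
Also $\int_{t_l-1}^{t_l}\Delta\to0$. By (16), $\int_{J_l}W\le C\delta^2$, and therefore $\operatorname{dist}(\vartheta,K)\le C\delta$ throughout $J_l$.

It follows that $\hat k\ge|\rho_{\hat\theta}(t)|-C\delta$ on $J_l$. By (9),
$$D^\beta v\le C\delta^2-S\psi(S)-\big(\hat k-|\rho_{\hat\theta}(t)|\big)_+|S|\quad\text{on }J_l. \tag{17}$$

For each $\delta$, fix one such $s=s_l$ with $s\ge1/\delta$ and $R_l\ge1+\delta^{-3/\beta}$. Lemma 2 gives $H^\beta_{s-1}v(s)\le C\delta^2$. Applying $I^\beta_{s-1}$ to (17) therefore gives
$$\int_{s-1}^s\Big[S\psi(S)+\big(\hat k-|\rho_{\hat\theta}(t)|\big)_+|S|\Big]dt\le C\delta^2. \tag{18}$$

Let $\delta\to0$ along a sequence for which $\vartheta(s)\to(p,k)$. Then $k\ge L(p)$ and $k\ge\hat k(0)>0$. We claim that $S(s+\cdot)/\delta\to0$ in measure on $[-1,0]$.

Under (A1), this follows from the first term in (18). Under (A2), use the second term. If $L(p)=0$, the coefficient of $|S|$ is eventually at least $k/2$. If $L(p)>0$, it is eventually at least $\varepsilon/2$ outside $E(p,\varepsilon)$, whose measure in $[s-1,s]$ can be made arbitrarily small. This proves the claim.

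Fix $h\in(0,\frac12)$. For $\beta<1$, the claim, Lemma 2 and (17) give
$$\tfrac12\delta^2=v(s)\le H^\beta_{s-h}v(s)+C\delta^2h^\beta\le\delta^2\big(o(1)+Ch^\beta\big).$$
For $\beta=1$, the same bound follows by integrating (17) from a point of $[s-h,s]$ where $v=o(\delta^2)$. For small $h$ this is a contradiction. Hence $S\to0$, and $e\to0$ by (11).

**Step 5: the limit.** In this step we assume only that $S\to0$ and that $\operatorname{dist}(\vartheta,K)\to0$ in mean. Then $Q\to0$ by Step 2. By (4),
$$I^\alpha(SD^\beta S)\ge Q-Q(0)+\tfrac12I^\alpha\big(\lambda_\beta(S-S(0))^2\big).$$
If $\beta>\alpha$, then $Q(0)=0$. If $\beta=\alpha$, the last term tends to $Q(0)$. So $S\to0$ alone implies
$$\liminf_{t\to\infty}I^\alpha(SD^\beta S)\ge0. \tag{19}$$

Let $\bar\vartheta$ be the projection of $\vartheta(0)$ onto $K$, and let $R=\|\vartheta(0)-\bar\vartheta\|$. The right side of (10) is at most $o(1)|S|$. Apply $I^\alpha$ to (10) and use (2), (4) and (19):
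$$\|\vartheta-\bar\vartheta\|^2\le R^2-I^\alpha\big(\lambda_\alpha\|\vartheta-\vartheta(0)\|^2\big)+o(1). \tag{20}$$

The triangle inequality gives $\|\vartheta-\vartheta(0)\|^2\ge R^2-2R\operatorname{dist}(\vartheta,K)$. For any $\phi$, the value $I^\alpha(\lambda_\alpha\phi)(t)$ is the average of $\phi(t\tau)$ against a fixed probability density on $0<\tau<1$. It therefore tends to zero if $\phi$ is bounded and tends to zero in mean. So (20) gives $\vartheta\to\bar\vartheta$.

This proves that (b) implies (a), with the stated limit. Formula (8) follows from $\int_0^t|S|=I^{1-\alpha}\big(\hat k-\hat k(0)\big)/\gamma_0$.

**Step 6: (a) implies (b).** Fix $p$ and $\varepsilon$, and write $E=E(p,\varepsilon)$. If $L(p)=0$, then $E=[0,\infty)$ is thick. Otherwise let $z$ be a subgradient of $L$ at $p$, take $0<c<L(p)/\gamma_0$, and start from
$$\hat\theta_i(0)=p_i+c\gamma_iz_i,\qquad\hat k(0)=L(p)-c\gamma_0 .$$
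By the subgradient inequality, the projection of this point onto $K$ is $(p,L(p))$.

Since $e\to0$, (6) and (1) show that the oscillation of $S$ on $[t-R,t]$ tends to zero for every $R$. Then (13) gives $\limsup|S|\le CR^{-\alpha}$, so $S\to0$. By (14), the limit of $\vartheta$ belongs to $K$. Step 5 identifies it as $(p,L(p))$. In particular, $I^\alpha|S|\to c$.

By (9),
$$SD^\beta S\le-\varepsilon|S|\,1_{E^c}+o(1)|S|.$$
Hence (2) and (19) give $I^\alpha(|S|1_{E^c})\to0$. So $\phi=|S|1_E$ satisfies $U:=I^\alpha\phi\to c$, and
$$\int_0^t\phi=I^{1-\alpha}U\sim\frac{c\,t^{1-\alpha}}{\Gamma(2-\alpha)}.$$

Fix $h\in(0,\frac12)$ and let $J=[t-ht,t]$. For large $t$, the mass of $\phi1_J$ is at least $c\,h\,t^{1-\alpha}/(2\Gamma(1-\alpha))$. By Lemma 2, uniformly on $J$,
$$\omega_\alpha*(\phi1_J)=U-H^\alpha_{t-ht}U\le c\,(2h)^\alpha+o(1).$$
Lemma 4 now gives $\operatorname{Cap}(E\cap J)\ge c'(ht)^{1-\alpha}$ for large $t$, with $c'>0$ depending only on $\alpha$. Thus $E$ is thick. ∎

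**Corollary 1.** *Under the assumptions of Theorem 1, statements (a) and (b) hold in each of the following cases.*

*(i) The occupation measures $t^{-1}\int_0^t\delta_{w(\tau)}\,d\tau$ converge weakly to a measure $\mu$, and $\operatorname{dist}(w(t),\operatorname{supp}\mu)\to0$.*

*(ii) $\operatorname{dist}(t,E(p,\varepsilon))=o(t^\alpha)$ for all $p$ and $\varepsilon>0$.*

*Proof.* Let $E=E(p,\varepsilon)$ and $J=[t-ht,t]$.

In case (i), let $O$ be the open set of values of $w$ for which $|\rho_p|>L(p)-\varepsilon$. It meets $\operatorname{supp}\mu$, so $\mu(O)>0$. The occupation measures over $J$ also converge to $\mu$. Hence $|E\cap J|\ge\mu(O)ht/2$ for large $t$. Apply Lemma 4 to $1_{E\cap J}$, whose potential is at most $C(ht)^\alpha$.

In case (ii), uniform continuity shows that $E$ contains an interval of fixed length around each late point of $E(p,\varepsilon/2)$. Cut $J$ into pieces of length $(ht)^\alpha$, and choose one such interval in every second piece. The indicator of their union has mass at least $C^{-1}(ht)^{1-\alpha}$. Its potential is at most
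$$C+C\sum_{1\le i\le(ht)^{1-\alpha}}\big(i\,(ht)^\alpha\big)^{\alpha-1}\le C,$$
with constants independent of $h$. Apply Lemma 4 again. ∎

**Remark 2.** Case (i) includes convergent, asymptotically periodic and asymptotically almost periodic signals. It also includes almost every path of a stationary ergodic process with bounded, uniformly continuous paths. The regressor may lie in a proper subspace, or vanish, along the reference. No persistent excitation is involved.

### 4.2. The Gradient Law Without Switching

Consider the first-order plant and controller
$$D^\alpha x=F^\top(x)\theta+u,\qquad u=-ax-F^\top(x)\hat\theta,\qquad D^\alpha\hat\theta=\gamma xF(x), \tag{21}$$
with $a,\gamma>0$ and $F:\mathbb R\to\mathbb R^m$ locally Lipschitz.

**Theorem 2.** *Suppose that $F(x)=(x+bx^2)F_1+o(x^2)$ as $x\to0$, where $b\in\mathbb R$, $F_1\in\mathbb R^m$ and*
$$a^2b^2<4\gamma|F_1|^2 .$$
*Then every solution of (21) with $x(0)\ne0$ satisfies $x(t)\to0$. Moreover, $\hat\theta(t)$ converges to the Euclidean projection of $\hat\theta(0)$ onto $\{p:F_1^\top(\theta-p)\le a\}$.*

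**Remark 3.** For odd $C^2$ regressors with $F'(0)\ne0$, such as $x$ or $(x,x^3)$, the condition holds for all gains. If the initial estimate is destabilizing, the limit lies exactly on the stability boundary of the linearized loop.

*Proof.* Apply (4) to $x^2/2+|\theta-\hat\theta|^2/(2\gamma)$. This shows that $x$, $\hat\theta$ and $I^\alpha x^2$ are bounded, so $\int_0^Tx^2\le CT^{1-\alpha}$.

By reflection we may assume $x(0)>0$. We have $|D^\alpha x|\le C|x|$. At a nonnegative running minimum of $x$, formula (3) gives $-Cx\le\lambda_\alpha(t)(x-x(0))$. Hence $x(t)\ge C^{-1}(1+t)^{-\alpha}$ for all $t$.

Put $y=F_1^\top(\theta-\hat\theta)-a$. For small $x$,
$$D^\alpha x=(x+bx^2)\big(y+abx+o(x)\big),\qquad D^\alpha y=-\gamma|F_1|^2x^2\big(1+o(1)\big). \tag{22}$$
Choose $c$ with $a|b|/2<c<\sqrt\gamma\,|F_1|$, and put $\xi=cx$. There are $\delta>0$ and $\kappa\in(0,2)$ such that, whenever $\xi\le\delta$,
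$$D^\alpha\xi=\phi\,(y+\chi),\qquad D^\alpha y\le-\phi\,\xi,\qquad\xi/2\le\phi\le2\xi,\qquad|\chi|\le\kappa\xi. \tag{23}$$

**Step 1: $y_+\to0$ in mean.** Let $\ell(\xi)=\xi/\delta-1-\log(\xi/\delta)$ for $\xi\le\delta$, and $\ell=0$ otherwise. Fix a large $T$ and put $\varepsilon=T^{-\alpha/2}$. The lower bound on $x$ gives $0\le\varepsilon\ell=o(1)$ on $[0,T]$.

The function $\Phi=\frac12(y+\varepsilon\ell(\xi))_+^2$ is convex. For $\xi\le\delta$, (4) and (23) give
$$D^\alpha\Phi\le-\varepsilon\,\frac\phi\xi\Big(1-\frac\xi\delta\Big)(y+\varepsilon\ell)_+\,(y+\chi).$$
For $\xi>\delta$ we have $D^\alpha\Phi\le C$. Since $(y+\varepsilon\ell)_+\,y\ge y_+^2-(\varepsilon\ell)^2$, both cases give
$$D^\alpha\Phi\le-\tfrac\varepsilon2\,y_+^2+C\varepsilon\xi+C\xi^2+o(\varepsilon)\quad\text{on }[0,T].$$
On the other hand, $\int_0^TD^\alpha\Phi=I^{1-\alpha}(\Phi-\Phi|_{t=0})(T)\ge-CT^{1-\alpha}$. Dividing by $\varepsilon$ yields $\int_0^Ty_+^2=o(T)$.

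**Step 2: $x\to0$ and $y_+\to0$.** Let $q''=\kappa q'-q$ with $q(0)=0$ and $q'(0)=1$. Since $\kappa<2$, the function $q'$ has a first positive zero $\tau_0$, and $q,q'\ge0$ on $[0,\tau_0]$. Define
$$U=\max_{0\le\tau\le\tau_0}\big(q'(\tau)\xi+q(\tau)y\big).$$
Then $\max\{\xi,q(\tau_0)y\}\le U\le C(\xi+y_+)$, so $U\to0$ in mean.

The derivative in $\tau$ of the maximized expression is $q'(y+\kappa\xi)-q\xi$. It is nonpositive at a maximizer $\tau<\tau_0$, and it equals $-q\xi\le0$ at $\tau_0$. So by (23), every maximizer satisfies
$$q'(\tau)D^\alpha\xi+q(\tau)D^\alpha y\le0\quad\text{whenever }\xi\le\delta. \tag{24}$$

For large $T$, take $s$ and $\varepsilon$ from Lemma 3 applied to $U$. With $U_0$ the initial value of $U$, set
$$B(t)=2\varepsilon+\frac{U_0\,\lambda_\alpha(s)}{\Gamma(1+\alpha)}\,(t-s)_+^\alpha .$$
Then $B(T)=o(1)$ and $U(s)<B(s)$.

Suppose that $U$ first reaches $B$ at a time $t\in(s,T]$. Then $\xi(t)\le\delta$. By (3), the left side of (24) is at least
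$$\int_{-\infty}^t\big(B(t)-U(t')\big)j_\alpha(t-t')\,dt'=U_0\lambda_\alpha(s)+\int_{-\infty}^t(B-U)(t')\,j_\alpha(t-t')\,dt'.$$
In the last integral, the part over $(s,t)$ is nonnegative. The part over $(0,s)$ is positive by Lemma 3. The part over $(-\infty,0)$ is at least $-U_0\lambda_\alpha(t)\ge-U_0\lambda_\alpha(s)$. The total is positive, which contradicts (24). Hence $U(T)\le B(T)\to0$.

**Step 3: the limit.** Put $\bar y=\min\{y(0),0\}$ and $X=\big(\sqrt\gamma\,|F_1|x,\ y-\bar y\big)$. By (22), $\langle X,D^\alpha X\rangle\le o(1)x^2$. So (2) and (4) give
$$|X|^2\le|X(0)|^2-I^\alpha\big(\lambda_\alpha|X-X(0)|^2\big)+o(1).$$
By Step 2, $\liminf|X-X(0)|\ge|X(0)|$. Hence $X\to0$, that is, $y\to\bar y$.

Finally, (2) gives $\hat\theta=\hat\theta(0)+\gamma F_1I^\alpha x^2+o(1)$. So the displacement of $\hat\theta$ is asymptotically parallel to $F_1$. Together with $y\to\bar y$, this identifies the limit as the stated projection. ∎

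## 5. Examples

### 5.1. FO Duffing System

Take the Duffing plant of [7], with
$$F=(-x_1,\,-x_1^3,\,-x_2,\,\cos t)^\top,\qquad\theta_4=0.3,\qquad d=0.2\cos2t .$$
Regulate it to $r=0$ with the pure relay $\psi=0$. Three of the four parameters are then unexcited. Here
$$\rho_p(t)=(0.3-p_4)\cos t+0.2\cos2t,\qquad L(p)=|0.3-p_4|+0.2 .$$
Condition (A2) and Corollary 1(i) hold, so $x(t)\to0$ from every initial state.

For $\hat\theta_4(0)=0.5$, $\hat k(0)=0.1$, $\gamma_4=5$ and $\gamma_0=1$, the projection onto $K$ has $p_4=0.3$ and $k=0.2$. Thus $\hat\theta_4\to0.3$ and $\hat k\to0.2$, which are the true forcing and disturbance amplitudes. The other three estimates return to their initial values.

### 5.2. Intermittent Disturbances

Suppose there are no unknown parameters, and let
$$d(t)=\sum_{i\ge1}\chi(t-i^q),\qquad q>1 .$$
Here $\chi\ge0$ is smooth, is supported in $[0,1]$, and attains its maximum $1$ at a single point. Assumptions 1 and 2 hold. Take $0<\hat k(0)<1$.

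If $q<1/(1-\alpha)$, the gaps between pulses are $o(t^\alpha)$. Corollary 1(ii) gives $e\to0$ and $\hat k\to1$, although the pulses have density zero.

If $q\ge1/(1-\alpha)$, no solution has $e\to0$. To see this, note that the pulses in $[t/2,t]$ are spaced at least $C^{-1}t^\alpha$ apart, and that there are $O(t^{1-\alpha})$ earlier ones. Hence $I^\alpha d$ is bounded.

Suppose that $e\to0$. Then $S\to0$, as in Step 6. By (9),
$$\hat k(0)|S|\le d\,|S|-SD^\beta S .$$
So (2) and (19) give $I^\alpha|S|\to0$. Therefore $\hat k\to\hat k(0)<1$, which contradicts (14).

The threshold $q=1/(1-\alpha)$ is thus exact for convergence of the error alone. In particular, smoothness and boundedness of the disturbance do not guarantee convergence.

## 6. Conclusion

Under Assumptions 1 and 2, the error and the estimates of the FO adaptive sliding mode controller converge for all initial data exactly when the near-peak times of the uncertainty are $\alpha$-thick. The estimates then settle at the adequate value nearest to their starting point. The same projection rule governs the gradient law without switching for the first-order plants of Theorem 2.

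Three cases are not settled here: the pure relay when the uncertainty dwells at its peak, adaptation orders $\alpha>\beta$, and the law without switching for plants of higher dimension.
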